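\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{An Inverse-Square Law for the Multidimensional Calvert-Wittman Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two policy-motivated candidates with quadratic losses who commit to platforms in $\R^n$, $n\geq2$, when the median voter is uncertain and there is no valence. Among beliefs that have full support and give hyperplanes probability zero, we characterize those under which a pure equilibrium exists for all ideal policies. One convexity condition is necessary and sufficient, and it also makes the equilibrium unique. The condition forces inverse-square tails, so every belief with finite variance leaves an open set of ideal policies without a pure equilibrium. Finite variance also bounds both candidates' chances of winning away from zero, uniformly over pure equilibria. For spherical normal beliefs we find all pure equilibria, the sharp bound is about 11.7 percent, and expected policy can move against a candidate's ideal policy. Thus, with several issues, a negative relation between preferred and enacted policies need not indicate a lack of commitment, whereas a sufficiently lopsided race is inconsistent with commitment in pure strategies.
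\end{abstract}

\section{Introduction}

In the model of Wittman (1977, 1983) and Calvert (1985), candidates care about policy, are unsure about the electorate, and keep their promises. In the citizen-candidate models of Osborne and Slivinski (1996) and Besley and Coate (1997), the winner does as she pleases. Rodr\'{\i}guez and Zambrano (2021) propose a way to tell these theories apart when there is a single issue. Under single crossing and log supermodularity assumptions, they show that pure equilibria with commitment exist, and that expected policy in the extremal equilibria rises with the candidates' ideal policies. Without commitment it may fall. They close by asking which assumptions on beliefs would deliver existence and comparative statics with valence or with several issues. We take up the case of several issues.

Existence is the first obstacle. On a line, Roemer (1997) obtains it from a log-concavity assumption, and Bernhardt, Duggan and Squintani (2009) analyze the symmetric case.\footnote{Duggan (2006) surveys this literature.} With several issues and a known electorate, pure equilibria require very special configurations of voters, whether candidates seek office (Plott, 1967) or policy (Duggan and Fey, 2005). Calvert (1985) and Wittman (1983) allow for several issues and uncertainty, but place their assumptions directly on the probability of winning. Roemer (2001) shows that Wittman equilibrium can fail to exist with several issues, and turns to another solution concept. We know of no earlier necessary and sufficient condition on beliefs.\footnote{The closest formal relative is final-offer arbitration, a zero-sum game in which the offer nearer to a random point prevails. See Brams and Merrill (1983) for one issue and Powers (2019) for two issues with normal beliefs. The use of power concavity of probabilities to obtain equilibrium goes back to Caplin and Nalebuff (1991).}

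Our main result provides such a condition, for quadratic losses and for beliefs that have full support and give hyperplanes probability zero. A pure equilibrium exists for all ideal policies if and only if the reciprocal of the square root of the probability of a half-space, extended homogeneously, is a convex function of the half-space. The equilibrium is then unique, and is found by solving one maximization problem. No symmetry or smoothness is assumed. The condition holds for the Student distribution with two degrees of freedom and for its small, smooth, compactly supported perturbations. It fails for every belief with finite variance.

The intuition is as follows. On a line a candidate can only shift the point that divides her supporters from her opponent's. With several issues she can also tilt the dividing hyperplane. Her expected gain is her probability of winning times two distances from that hyperplane, and a tilt shrinks both distances in the same proportion. A gain in probability must therefore be weighed against the \emph{square} of what is given up. If tails are thinner than the inverse square, a candidate with a very small chance always finds some tilt worthwhile. She may be willing to tilt in either direction, while her opponent would like to follow her, and then no pure equilibrium exists.

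The same reasoning yields a testable implication of commitment. If beliefs have finite variance, every best response to any platform wins with a probability bounded below by a constant that depends only on beliefs. For quadratic losses and a class of spherical beliefs that includes the normal, we find the sharp constant and all pure equilibria. In this class a pure equilibrium exists whenever the ideal policies, seen from the center, form an angle of at least ninety degrees. With three or more issues we construct a mixed equilibrium whenever no pure one exists. We also show that, for these beliefs, the test of Rodr\'{\i}guez and Zambrano does not extend to several issues.

Section \ref{Gen} sets out the model and the results, and Section \ref{Con} concludes. The proofs are collected in Section \ref{Pro}.

\section{Setting}\label{Gen}

The policy space is $\R^n$, with $n\geq2$. Each voter supports the platform nearer to her ideal policy. The electorate has a median in all directions, $\mathbf m$, as it does when voters are distributed symmetrically around $\mathbf m$. The platform nearer to $\mathbf m$ therefore wins. The candidates share a belief $\mu$ about $\mathbf m$. Throughout, $\mu$ has full support and gives probability zero to every hyperplane.

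Candidates $l$ and $r$ have ideal policies $t_l\neq t_r$ and choose platforms $x$ and $y$. Candidate $l$ wins with probability $P(x,y)=\mu\{z:|z-x|<|z-y|\}$ if $x\neq y$, and with probability $1/2$ if $x=y$. A candidate with ideal policy $t$ receives $-|z-t|^2$ when $z$ is enacted. Against $y$, she therefore maximizes her \emph{gain}
\[
G_t(x,y)=P(x,y)\left(|y-t|^2-|x-t|^2\right).
\]

A \emph{cut} is a nonconstant affine function $\phi(z)=c-e\cdot z$, which we identify with $(e,c)$. It is \emph{normalized} if $|e|=1$. For any affine function $\psi$ we write $e_\psi=-\nabla\psi$. Define
\[
M(\phi)=\mu\{z:\phi(z)>0\},\qquad N(\phi)=\frac{|e_\phi|}{\sqrt{M(\phi)}}.
\]
The function $M$ is continuous, lies in $(0,1)$, and satisfies $M(-\phi)=1-M(\phi)$. The function $N$ is positively homogeneous of degree one. The cut of a profile $x\neq y$ is $\phi=(e,c)$, where
\[
d=\frac{|y-x|}{2},\qquad e=\frac{y-x}{2d},\qquad c=e\cdot\frac{x+y}{2}.
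\]
Thus $\phi(x)=d$ and $\phi(y)=-d$. We write $p=M(\phi)=P(x,y)$, $q=1-p$, $a_l=\phi(t_l)$ and $a_r=-\phi(t_r)$.

The next two assumptions are in force only where they are named.

\begin{assumption}[Root Convexity]
$N(\phi+\psi)\leq N(\phi)+N(\psi)$ whenever $\phi$, $\psi$ and $\phi+\psi$ are cuts.
\end{assumption}

Root Convexity (RC) involves beliefs alone. It restricts how the probability of a half-space responds when its boundary is shifted or tilted. We say that $N$ is \emph{supported} at a cut $\phi$ if there is a linear functional $S$ with $S\phi=1$ and $N(\psi)\geq N(\phi)\,S\psi$ for all cuts $\psi$. This is the pointwise version of RC.

\begin{assumption}[Spherical Regularity]
The belief $\mu$ is invariant under rotations about the origin. The distribution function $F$ of a coordinate of $\mathbf m$ has a continuous density $f$, and $F^{-1/2}$ is convex.
\end{assumption}

The convexity in Spherical Regularity (SR) holds whenever $F$ is log-concave, so the spherical normal distribution is an example. Under SR we define
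\[
c^*=\sup\{c\geq0: cf(c)\leq 2F(-c)\}\in(0,\infty],\qquad p^*=F(-c^*).
\]
For the normal distribution with covariance $\sigma^2I$, $c^*\approx1.19\sigma$ and $p^*\approx0.117$.

\subsection{A model with commitment}

The candidates choose platforms simultaneously, and the winner enacts hers. Unless we say otherwise, an equilibrium is a Nash equilibrium in pure strategies.

\subsubsection{The best responses and their properties}

\begin{lem}\label{gain}
Fix $y$ and $t$. The platforms $x\neq y$ correspond one to one to the normalized cuts $\phi$ with $\phi(y)<0$, and
\begin{equation}\label{eq:gain}
G_t(x,y)=4M(\phi)\,\phi(t)\,(-\phi(y)).
\end{equation}
If $y=t$, the only best response is $t$. Otherwise every best response has $x\neq y$ and $\phi(t)>0$.
\end{lem}

\begin{thm}\label{floor}
Assume that $\mu$ has finite variance. There is $\underline p>0$, depending only on $\mu$, such that $P(x,y)\geq\underline p$ whenever $x$ is a best response to $y$ for some ideal policy $t$. The same bound holds if the loss $|z-t|^2$ is replaced by $L(|z-t|)$, for any convex and strictly increasing $L$.
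\end{thm}

No such bound holds on a line. There, a candidate with $t<y$ stays to the left of $y$, and so she wins with probability at most $\Pr(\mathbf m<y)$, however small that is.

\begin{prop}\label{sphfloor}
Assume SR. If $x\neq y$ is a best response to $y$, its cut satisfies $c\geq-c^*$. Hence every best response wins with probability at least $p^*$.
\end{prop}

\subsubsection{The Nash equilibria and their properties}

Call a profile $x\neq y$ with cut $\phi$ \emph{stationary} if $a_l,a_r>0$, $M$ is differentiable at $\phi$, and its derivative $M'$ there satisfies
\begin{equation}\label{eq:stat}
M'\psi=p\left(\frac{\psi(x)}{d}-\frac{\psi(t_l)}{a_l}\right)=q\left(\frac{\psi(y)}{d}-\frac{\psi(t_r)}{a_r}\right)\quad\text{for all affine }\psi.
\end{equation}
On the cuts with $\phi(t_l)>0>\phi(t_r)$, define
\[
\Phi(\phi)=\frac{M(\phi)\,M(-\phi)\,\phi(t_l)\,(-\phi(t_r))}{|e_\phi|^2}.
\]
This is the product of the two probabilities of winning and the distances from the two ideal policies to the dividing hyperplane. It depends on that hyperplane only, and we regard its maximizers as normalized cuts.

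\begin{lem}\label{stat}
Every equilibrium is stationary. The function $\Phi$ attains its maximum. If $M$ is differentiable at a maximizer, that maximizer is the cut of a stationary profile. No two stationary profiles have the same cut.
\end{lem}

\begin{prop}\label{suff}
If a stationary profile has cut $\phi$, and $N$ is supported at $\phi$ and at $-\phi$, then the profile is an equilibrium and $\phi$ is the only maximizer of $\Phi$.
\end{prop}

\begin{thm}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] An equilibrium exists for every pair of ideal policies $t_l\neq t_r$.
\item[(b)] An equilibrium exists for a dense set of pairs $(t_l,t_r)\in\R^{2n}$.
\item[(c)] RC holds.
\end{itemize}
When they hold, the equilibrium is unique for every pair, and its cut is the maximizer of $\Phi$.
\end{thm}

Theorem \ref{main} is the central result of the paper. The implication from (b) to (c) shows that RC cannot be weakened, even if one asks only for generic existence. The theorem also shows that a belief which guarantees existence guarantees uniqueness. The next result describes how demanding the guarantee is.

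\begin{cor}\label{tails}
If RC holds, there is $K\in(0,\infty)$ such that
\[
\lim_{R\to\infty}R^2\,\mu\{z:e\cdot z>R\}=K\qquad\text{for every unit vector }e.
\]
In particular, if $\mu$ has finite variance, there is a nonempty open set of pairs of ideal policies for which no equilibrium exists. On the other hand, RC holds for the density proportional to $(1+|z|^2)^{-(n+2)/2}$. It continues to hold if $\varepsilon\chi$ is added to this density, where $\chi$ is smooth, has compact support and integrates to zero, and $|\varepsilon|$ is small enough.
\end{cor}

For normal beliefs the question is thus which ideal policies admit an equilibrium. Under SR we can answer it exactly. For a profile with cut $(e,c)$, let $\lambda=f(c)/p$ and $h=f(c)/q$.

\begin{thm}\label{sph}
Assume SR.
\begin{itemize}
\item[(i)] A profile is an equilibrium if and only if $x\neq y$,
\begin{equation}\label{eq:test}
|c|\leq c^*,\qquad f(c)\,d<\min\{p,q\},
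\end{equation}
and
\begin{equation}\label{eq:plat}
x=(1-\lambda d)\,t_l+\lambda d\,ce,\qquad y=(1-hd)\,t_r+hd\,ce.
\end{equation}
\item[(ii)] There is at most one equilibrium. One exists if and only if $\Phi$ has a maximizer with $|c|\leq c^*$. It exists whenever $t_l\cdot t_r\leq0$. It does not exist if $t_l$ and $t_r$ lie on the same ray from the origin, both at distances greater than $c^*$.
\item[(iii)] Suppose that $n\geq3$, that there is no pure equilibrium, and that the candidates are labelled so that $|t_r|\leq|t_l|$. Then there is a mixed equilibrium in which $r$ chooses one platform, $l$ chooses each of two platforms with probability $1/2$, and $l$ wins with probability exactly $p^*$.
\end{itemize}
\end{thm}

The two platforms in (iii) are mirror images in a plane through $0$, $t_l$ and $t_r$. The underdog takes a stand, at random, on an issue on which both candidates and the expected median voter agree.\footnote{A disadvantaged candidate also randomizes to escape her opponent in Aragon\`es and Palfrey (2002), where candidates seek office on a line and differ in valence.}

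\subsubsection{Equilibrium comparative statics}

Expected policy is $\pi=px+qy$. The derivative of $e\cdot\pi$ is $p-f(c)d$ when $x$ moves in the direction $e$, and $q-f(c)d$ when $y$ does. The second inequality in \eqref{eq:test} is therefore the counterpart of Theorem 2 of Rodr\'{\i}guez and Zambrano (2021), which places each candidate on the rising part of the expected policy function. In one dimension they go on to a monotone relation between ideal policies and expected policy. With several issues that relation can fail.

\begin{thm}\label{rev}
Assume SR. There are ideal policies $t_r$, $t_l$ and $t_l'$, where $t_l'$ exceeds $t_l$ in the first coordinate and agrees with it in all others, with the following properties. The games for $(t_l,t_r)$ and $(t_l',t_r)$ each have a unique equilibrium, and the first coordinate of expected policy is strictly lower in the second game. If instead each candidate enacts her ideal policy, it is strictly higher in the second game.
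\end{thm}

In the construction, the two candidates' ideal policies are close to each other and away from the center of the electorate.

\subsection{A model without commitment}

Without commitment, voters expect the winner to enact her ideal policy, so that $x=t_l$ and $y=t_r$. Every pair of distinct platforms then arises for some preferences, and so does every probability of winning in $(0,1)$. The results above give the following contrast.

\begin{cor}\label{test}
If $\mu$ has finite variance, every equilibrium with commitment has $\underline p\leq P(x,y)\leq1-\underline p$. Under SR, a pair $x\neq y$ is an equilibrium with commitment for some ideal policies if and only if it satisfies \eqref{eq:test}. Those ideal policies are then uniquely determined.
\end{cor}

With spherical normal beliefs, a candidate whose chance of winning is ten percent cannot be playing a best response to her opponent's platform, if she is free to commit. This conclusion does not depend on her ideal policy, on the variance of beliefs, or on the number $n\geq2$ of issues. It concerns the probability of winning when platforms are chosen, not the realized vote share.

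\section{Conclusions}\label{Con}

For quadratic losses and two or more issues, Root Convexity is exactly the assumption on beliefs that guarantees a pure equilibrium in the Calvert-Wittman model. It also guarantees uniqueness, and it requires inverse-square tails. Under Spherical Regularity, the two inequalities in \eqref{eq:test} exhaust the restrictions that pure equilibrium with commitment places on a pair of distinct platforms. The second is the one Rodr\'{\i}guez and Zambrano found on the line. The first appears only with several issues.

Several questions remain. We have not treated valence, as in Groseclose (2001), or rents from office. Only Theorem \ref{floor} covers losses that are not quadratic. Our uniqueness statements concern pure equilibria, and Theorem \ref{sph}(iii) constructs one mixed equilibrium without classifying the others. For empirical work, the results suggest that pre-election probabilities of winning can be informative about commitment in settings where the slope of policy in preferences is not.

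\section{References}

Aragon\`es, Enriqueta and Thomas Palfrey (2002), ``Mixed Equilibrium in a Downsian Model with a Favored Candidate,'' Journal of Economic Theory 103, 131-161.

Bernhardt, Dan, John Duggan and Francesco Squintani (2009), ``The Case for Responsible Parties,'' American Political Science Review 103, 570-587.

Besley, Timothy and Stephen Coate (1997), ``An Economic Model of Representative Democracy,'' Quarterly Journal of Economics 112, 85-114.

Brams, Steven and Samuel Merrill III (1983), ``Equilibrium Strategies for Final-Offer Arbitration: There Is No Median Convergence,'' Management Science 29, 927-941.

Calvert, Randall (1985), ``Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence,'' American Journal of Political Science 29, 69-95.

Caplin, Andrew and Barry Nalebuff (1991), ``Aggregation and Imperfect Competition: On the Existence of Equilibrium,'' Econometrica 59, 25-59.

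Duggan, John (2006), ``Candidate Objectives and Electoral Equilibrium,'' in B. Weingast and D. Wittman (eds.), The Oxford Handbook of Political Economy. Oxford: Oxford University Press.

Duggan, John and Mark Fey (2005), ``Electoral Competition with Policy-Motivated Candidates,'' Games and Economic Behavior 51, 490-522.

Groseclose, Tim (2001), ``A Model of Candidate Location When One Candidate Has a Valence Advantage,'' American Journal of Political Science 45, 862-886.

Osborne, Martin and Al Slivinski (1996), ``A Model of Political Competition with Citizen-Candidates,'' Quarterly Journal of Economics 111, 65-96.

Plott, Charles (1967), ``A Notion of Equilibrium and Its Possibility under Majority Rule,'' American Economic Review 57, 787-806.

Powers, Brian (2019), ``An Analysis of Dual-Issue Final-Offer Arbitration,'' International Journal of Game Theory 48, 81-108.

Rodr\'{\i}guez, Francisco and Eduardo Zambrano (2021), ``Monotone Comparative Statics in the Calvert-Wittman Model,'' arXiv:2107.07910.

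Roemer, John (1997), ``Political-Economic Equilibrium When Parties Represent Constituents: The Unidimensional Case,'' Social Choice and Welfare 14, 479-502.

Roemer, John (2001), Political Competition. Cambridge: Harvard University Press.

Wittman, Donald (1977), ``Candidates with Policy Preferences: A Dynamic Model,'' Journal of Economic Theory 14, 180-189.

Wittman, Donald (1983), ``Candidate Motivation: A Synthesis of Alternative Theories,'' American Political Science Review 77, 142-157.

\section{Proofs}\label{Pro}

\begin{proof}[Proof of Lemma \ref{gain}]
The platform corresponding to $\phi$ is the reflection of $y$ in $\{\phi=0\}$. Equation \eqref{eq:gain} follows from
\[
|y-t|^2-|x-t|^2=(y-x)\cdot(x+y-2t)=4d\,\phi(t).
\]
If $y=t$, every $x\neq t$ has a negative gain, because $M>0$. If $y\neq t$, choosing $t$ yields a positive gain, and so does any best response.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor}]
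Choose $\rho$ with $\mu\{|z|\leq\rho\}\geq3/4$. There is $\delta>0$ such that every slab of half-width $\delta$ has probability less than $1/2$. Otherwise arbitrarily thin slabs of probability at least $1/2$ would meet the ball of radius $\rho$, and a subsequence would converge to a hyperplane of positive probability.

Let $x$ be a best response to $y$ under the loss $L$, and suppose that $p\leq1/64$. As in Lemma \ref{gain}, $y\neq t$ and $|x-t|<|y-t|$, so the cut $(e,c)$ separates $t$ from $y$. Let $w$ be the point where it crosses the segment $[t,y]$. Put
\[
\xi=\frac{y-t}{|y-t|},\qquad W=\sqrt p\;e\cdot\xi\in(0,1/8].
\]

For a unit vector $e'$ with $e'\cdot\xi>0$, let $x'$ be the platform whose cut is $z\mapsto e'\cdot(w-z)$. Let $s$, $s'$ and $s_y$ be the distances from $t$ to $x$, $x'$ and $y$. By the identity in the previous proof,
\[
\gamma:=\frac{s_y^2-s'^2}{s_y^2-s^2}=\left(\frac{e'\cdot\xi}{e\cdot\xi}\right)^2.
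\]
If $\gamma\geq1$, then $s'\leq s$, and optimality gives $P(x',y)\leq p$. If $\gamma<1$, then $s<s'<s_y$, and convexity gives
\[
\frac{L(s_y)-L(s')}{L(s_y)-L(s)}\geq\frac{s_y-s'}{s_y-s}\geq\frac\gamma2,
\]
so that $P(x',y)\leq2p/\gamma$. In both cases,
\begin{equation}\label{eq:tilt}
\mu\{z:e'\cdot(z-w)<0\}\leq\max\left\{p,\ \frac{2W^2}{(e'\cdot\xi)^2}\right\}.
\end{equation}

Since $n\geq2$, there is a unit vector $\nu\perp\xi$ with $e$ in the span of $\xi$ and $\nu$. Apply \eqref{eq:tilt} to $e'_\pm=4W\xi\pm\sqrt{1-16W^2}\,\nu$. Each of the two half-spaces has probability at most $1/8$. The set of $z$ with $|z|\leq\rho$ that lie in neither has probability at least $1/2$. It therefore contains a point $z_0$ with $|\nu\cdot(z_0-w)|\geq\delta$. Because $z_0$ lies in neither half-space, $|\nu\cdot(z_0-w)|\leq5W\,\xi\cdot(z_0-w)$. Hence
\[
e\cdot(z_0-w)\geq\frac{W}{\sqrt p}\,\xi\cdot(z_0-w)-|\nu\cdot(z_0-w)|\geq\delta\left(\frac1{5\sqrt p}-1\right).
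\]
The candidate wins only if $e\cdot(\mathbf m-w)<0$, and so
\[
p\leq\mu\left\{z:|z|\geq\frac{\delta}{5\sqrt p}-\delta-\rho\right\}.
\]
Finite variance makes the right side $o(p)$ as $p\to0$. The inequality therefore fails for all $p$ below a positive number that depends only on $\mu$.
\end{proof}

\begin{claim}\label{clsph}
Assume SR, and write $\lambda=f(c)/F(c)$ and $h=f(c)/F(-c)$.
\begin{itemize}
\item[(a)] $f>0$. Also, $2+c\lambda\geq0$ if and only if $c\geq-c^*$, with equality at $c=-c^*$ when $c^*$ is finite.
\item[(b)] If $c\leq0$, then $|c|h\leq F(-c)$.
\item[(c)] $N$ is supported at every normalized cut with $c\geq-c^*$.
\end{itemize}
\end{claim}

\begin{proof}
The function $g=F^{-1/2}$ is convex, nonincreasing, and greater than its limit at $+\infty$. So $g'<0$ and $f>0$. The intercept of its tangent at $c$ is
\[
k(c)=g(c)-cg'(c)=g(c)\,(1+c\lambda/2).
\]
This is continuous, positive for $c\geq0$, and, by convexity, nondecreasing for $c\leq0$. Part (a) follows.

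For (b), put $q=F(|c|)$. Convexity gives $\sqrt2=g(0)\geq k(|c|)=q^{-1/2}(1+|c|h/2)$. Hence $|c|h\leq2\sqrt{2q}-2\leq q$.

For (c), $k(c)\geq0$, so every cut $(e',c')$ satisfies
\[
N(e',c')=|e'|\,g(c'/|e'|)\geq k(c)|e'|+g'(c)c'\geq k(c)\,e\cdot e'+g'(c)c',
\]
with equality at $(e,c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sphfloor}]
Let $(e,c)$ be the cut of the best response, and let $a=c-e\cdot t$, which is positive by Lemma \ref{gain}. By \eqref{eq:gain}, the first-order condition in $c$ is $\lambda=1/d-1/a$.

Now hold $c$ fixed, and let $J(b)=\log(c-b\cdot t)+\log(b\cdot y-c)$ wherever both terms are defined. The vector $e$ maximizes $J$ on the unit sphere. Since $n\geq2$, there is $v\neq0$ with $v\cdot t=0$ and $v\cdot y\geq0$. Any point of the unit ball can be moved to the sphere in the direction $v$ without lowering $J$. So $e$ maximizes $J$ on the ball, and
\[
0\leq\frac{d}{ds}J(se)\Big|_{s=1}=\frac{a-c}{a}+\frac{c+d}{d}=2+c\lambda.
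\]
By Claim \ref{clsph}(a), $c\geq-c^*$. A best response with $x=y$ wins with probability $1/2>p^*$.
\end{proof}

We shall use the following fact twice. If a function lies between two smooth functions near a point at which all three agree, then it is differentiable at that point, and the three derivatives agree. We shall also use, for a profile with cut $(e,c)$, the identity
\begin{equation}\label{eq:id}
\psi(x)-\psi(y)=2d\,e\cdot e_\psi\qquad\text{for all affine }\psi.
\end{equation}

\begin{proof}[Proof of Lemma \ref{stat}]
Consider an equilibrium. If $y=t_l$, then $x=t_l=y$ by Lemma \ref{gain}. But the same lemma, applied to $r$, gives $y\neq x$, because $x\neq t_r$. So $y\neq t_l$, and likewise $x\neq t_r$. Hence $x\neq y$ and $a_l,a_r>0$. By \eqref{eq:gain}, all $\psi$ near $\phi$ satisfy
\[
1-\frac{q\,a_rd\,|e_\psi|^2}{-\psi(t_r)\psi(x)}\leq M(\psi)\leq\frac{p\,a_ld\,|e_\psi|^2}{-\psi(t_l)\psi(y)},
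\]
with equalities at $\phi$. So $M$ is differentiable at $\phi$. Differentiating the two bounds and using \eqref{eq:id} gives \eqref{eq:stat}.

The normalized cuts with $\phi(t_l)\geq0\geq\phi(t_r)$ form a compact set. On it $\Phi$ extends continuously, and is positive exactly where both inequalities are strict. So the maximum is attained.

Let $\phi$ be a maximizer at which $M$ is differentiable, and define $p,q,a_l,a_r$ from $\phi$ as before. Consider the linear functionals
\[
\Lambda_l\psi=\frac{M'\psi}{p}+\frac{\psi(t_l)}{a_l},\qquad\Lambda_r\psi=\frac{M'\psi}{q}+\frac{\psi(t_r)}{a_r}.
\]
The first-order condition for $\log\Phi$ is $\Lambda_l\psi-\Lambda_r\psi=2e\cdot e_\psi$. The two functionals thus take the same value at the constant function $1$. This value is positive, since $M'1\geq0$. Call it $1/d$.

A linear functional on affine functions that takes the value $1$ at the constant $1$ is evaluation at a unique point. So there are $x$ and $y$ with $\Lambda_l\psi=\psi(x)/d$ and $\Lambda_r\psi=\psi(y)/d$. The first-order condition gives $y-x=2de$. Since $M$ is homogeneous of degree zero, $M'\phi=0$, so $\phi(x)=d$ and $\phi(y)=-d$. Thus $(x,y)$ has cut $\phi$ and is stationary.

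Finally, \eqref{eq:stat} says that $\Lambda_l\psi=\psi(x)/d$ and $\Lambda_r\psi=\psi(y)/d$. So the cut of a stationary profile determines $d$, $x$ and $y$.
\end{proof}

\begin{claim}\label{key}
Let $V$ be a linear space of affine functions containing the normalized cut $\phi=(e,c)$, and let $p=M(\phi)=1-q$. Suppose that $S_l$ and $S_r$ are linear functionals on $V$ with $S_l\phi=S_r\phi=1$, and that all cuts $\psi\in V$ satisfy
\[
N(\psi)\geq N(\phi)\,S_l\psi,\qquad N(-\psi)\geq N(-\phi)\,S_r\psi.
\]
\begin{itemize}
\item[(a)] The restriction of $M$ to $V$ is differentiable at $\phi$, and
\[
S_l\psi=e\cdot e_\psi-\frac{M'\psi}{2p},\qquad S_r\psi=e\cdot e_\psi+\frac{M'\psi}{2q}.
\]
In particular, $pS_l\psi+qS_r\psi=e\cdot e_\psi$.
\item[(b)] Every normalized cut $\psi\in V$ satisfies
\[
\sqrt{M(\psi)M(-\psi)}\,\left(qS_l\psi+pS_r\psi\right)\leq\sqrt{pq},
\]
with equality only if $e_\psi=e$.
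\end{itemize}
\end{claim}

\begin{proof}
Near $\phi$ we have
\[
1-\frac{q|e_\psi|^2}{(S_r\psi)^2}\leq M(\psi)\leq\frac{p|e_\psi|^2}{(S_l\psi)^2},
\]
with equalities at $\phi$. Differentiating the bounds gives (a).

For (b), let $X=\sqrt{p/M(\psi)}$ and $Y=\sqrt{q/M(-\psi)}$. Since $M(\psi)+M(-\psi)=1$,
\[
\sqrt{\frac{pq}{M(\psi)M(-\psi)}}=\sqrt{qX^2+pY^2}\geq qX+pY\geq qS_l\psi+pS_r\psi.
\]
Equality in the first inequality requires $X=Y$, and hence $X=Y=1$. Equality in the second then requires $S_l\psi=S_r\psi=1$. By (a), $e\cdot e_\psi=1$, so $e_\psi=e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
Claim \ref{key} applies with $V$ the space of all affine functions. Combining its part (a) with \eqref{eq:stat} and \eqref{eq:id} gives
\[
S_l\psi=\frac12\left(\frac{\psi(t_l)}{a_l}-\frac{\psi(y)}{d}\right),\qquad S_r\psi=\frac12\left(\frac{\psi(x)}{d}-\frac{\psi(t_r)}{a_r}\right).
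\]
A deviation by $l$ has a positive gain only if its normalized cut satisfies $\psi(t_l)>0>\psi(y)$. For such a cut, the inequality of arithmetic and geometric means gives
\[
M(\psi)\,\psi(t_l)\,(-\psi(y))\leq a_ld\,M(\psi)\,(S_l\psi)^2\leq p\,a_ld.
\]
So $x$ is a best response. The same argument with $S_r$ shows that $y$ is one.

Next, let $\psi$ be normalized, with $\psi(t_l)>0>\psi(t_r)$. Then
\[
qS_l\psi+pS_r\psi=S_l\psi+S_r\psi-e\cdot e_\psi=\frac12\left(\frac{\psi(t_l)}{a_l}-\frac{\psi(t_r)}{a_r}\right)\geq\sqrt{\frac{\psi(t_l)(-\psi(t_r))}{a_la_r}}.
\]
By Claim \ref{key}(b), $\Phi(\psi)\leq\Phi(\phi)$. Equality requires $e_\psi=e$, so that $\psi=\phi+s$ for a constant $s$. It also requires $1+s/a_l=1-s/a_r$, so $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b).

\emph{(c) implies (a) and uniqueness.} Under RC, $N$ is convex along every segment that consists of cuts. In particular it is convex near any cut $\phi$, and has a local subgradient there. The subgradient inequality extends to every cut $\psi$ such that the segment $[\phi,\psi]$ consists of cuts. These $\psi$ are dense because $n\geq2$, so by continuity the inequality holds for all cuts. By homogeneity, $N$ is supported at $\phi$.

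By Claim \ref{key}(a), $M$ is then differentiable at every cut. Lemma \ref{stat} provides a stationary profile, and Proposition \ref{suff} shows that it is an equilibrium. Any equilibrium is stationary, so its cut is the only maximizer of $\Phi$, and that cut determines the profile.

\emph{(b) implies (c).} Fix $t\in\R^n$. Let $V_t$ be the space of affine functions $\psi_v(z)=v\cdot(t-z)$, $v\in\R^n$, and write $m(v)=M(\psi_v)$. We shall show that $N$ is subadditive on the cuts in $V_t$.

Fix a unit vector $u$. By (b), there is a sequence of games, each with an equilibrium $(x,y)$, along which
\[
t_l\to t,\qquad t_r\to t,\qquad\frac{t_r-t_l}{|t_r-t_l|}\to u.
\]
We suppress the index of the sequence and pass to subsequences freely. Let $\beta>0$ be the least probability of a half-space whose boundary meets the closed unit ball around $t$.

\emph{Step 1: the platforms converge to $t$.} Taking $\psi=1$ in \eqref{eq:stat} gives $d\leq a_l$ and $d\leq a_r$. Also $a_l+a_r\leq|t_r-t_l|\to0$. So $l$'s gain, $4pa_ld$, tends to zero. Suppose that $|y-t_l|\geq\delta$ along a subsequence, where $0<\delta<1$. The cut orthogonal to $y-t_l$ that crosses $[t_l,y]$ at distance $\delta/2$ from $t_l$ would eventually give $l$ a gain of at least $\beta\delta^2$. Hence $y\to t$, and likewise $x\to t$.

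\emph{Step 2: tilting the cut.} Put
\[
\xi=\frac{y-t_l}{a_l+d},\qquad\eta=\frac{t_r-x}{a_r+d},\qquad w=t_l+a_l\xi,\qquad w'=x+d\eta.
\]
Then $e\cdot\xi=e\cdot\eta=1$. The points $w$ and $w'$ lie on $\{\phi=0\}$ and tend to $t$. Let $v$ be a unit vector. By \eqref{eq:gain}, the deviations to the cuts with normal $v$ through $w$ and through $w'$ give
\begin{align*}
\mu\{z:v\cdot(w-z)>0\}\,(v\cdot\xi)^2&\leq p\qquad\text{if }v\cdot\xi>0,\\
\mu\{z:v\cdot(w'-z)<0\}\,(v\cdot\eta)^2&\leq q\qquad\text{if }v\cdot\eta>0.
\end{align*}
Taking $v=\xi/|\xi|$ in the first line and $v=\eta/|\eta|$ in the second shows that eventually $|\xi|^2,|\eta|^2\leq1/\beta$. We may thus assume that $e,\xi,\eta,p,q$ converge to $\bar e,\bar\xi,\bar\eta,\bar p,\bar q$, where $\bar p=m(\bar e)$. In the limit, all $v\neq0$ satisfy
\begin{equation}\label{eq:lim}
N(\psi_v)\geq N(\psi_{\bar e})\,v\cdot\bar\xi,\qquad N(-\psi_v)\geq N(-\psi_{\bar e})\,v\cdot\bar\eta.
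\end{equation}
So Claim \ref{key} applies on $V_t$ at $\psi_{\bar e}$. In particular, $\bar p\bar\xi+\bar q\bar\eta=\bar e$.

\emph{Step 3: shifting the cut.} Assume that $d/a_l\to\theta\in[0,1]$. For $|s|<1$, the deviation by $l$ to the cut $\phi+sd$ gives
\[
M(\phi+sd)\,(1+sd/a_l)(1-s)\leq p.
\]
Since $d\to0$, $M(\phi+sd)\to\bar p>0$. So $(1+s\theta)(1-s)\leq1$ for all $|s|<1$, which forces $\theta=1$. Likewise $d/a_r\to1$. Now $t_r-t_l=(a_l+d)\xi+(a_r+d)\eta-2de$, and therefore
\[
\frac{t_r-t_l}{2d}\to\bar\xi+\bar\eta-\bar e=\bar q\bar\xi+\bar p\bar\eta.
\]
The limit has inner product $1$ with $\bar e$. It is thus nonzero, and so is a positive multiple of $u$.

\emph{Step 4: every cut in $V_t$ arises in this way.} Consider the compact set
\[
\mathcal K=\left\{\sqrt{m(v)m(-v)}\;v:\ |v|=1\right\},
\]
which does not depend on $u$. By Step 3 and Claim \ref{key}(b), the linear function $z\mapsto u\cdot z$ has exactly one maximizer on $\mathcal K$, namely $\sqrt{\bar p\bar q}\,\bar e$.

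Let $e_0$ be any unit vector. The convex hull of $\mathcal K$ has the origin in its interior, so its boundary contains a positive multiple $z_0$ of $e_0$. Choose $u$ to be an outer normal to the hull at $z_0$. Then $z_0$ is a convex combination of maximizers of $u\cdot z$ on $\mathcal K$. Hence $z_0=\sqrt{\bar p\bar q}\,\bar e$, and $\bar e=e_0$. By \eqref{eq:lim}, the restriction of $N$ to $V_t$ is supported at $\psi_{e_0}$. As $e_0$ was arbitrary, this restriction is a pointwise maximum of linear functionals, and so it is subadditive.

Finally, two cuts with linearly independent gradients vanish at a common point $t$, so both belong to $V_t$. Since $n\geq2$, such pairs are dense among all pairs of cuts. RC follows by continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
Assume RC. For $e\neq0$, the function $R\mapsto N(e,-R)$ is convex and tends to infinity with $R$. So $N(e,-R)/R$ has a limit in $(0,\infty]$. This limit does not depend on $e$, because
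\[
N(e,-R)\leq N(e',-R)+N(e-e',0)\qquad\text{for cuts with }e\neq e'.
\]
It is finite, because for fixed $v\neq0$ and large $R$,
\[
N(e,-R)/R=N(e/R,-1)\leq N(v+e/R,-1)+N(-v,0).
\]
For unit $e$ we have $\mu\{e\cdot z>R\}=N(-e,-R)^{-2}$, which proves the statement about tails. Such tails have infinite variance. So finite variance rules out RC, and with it statement (b) of Theorem \ref{main}. This gives the open set.

For the density in the corollary, put $\varrho=\sqrt{1+c^2}$. Then $F(c)=(1+c/\varrho)/2$, and
\[
g(c):=F(c)^{-1/2}=\sqrt{1+(\varrho-c)^2},\qquad\frac{cf(c)}{F(c)}=\frac{c(\varrho-c)}{\varrho^2}>-2.
\]
Thus $g''>0$ and $k:=g-cg'>0$. At a normalized cut $(e,c)$, the second derivative of $N(e,c)=|e|\,g(c/|e|)$ in the direction $(e',c')$ is
\[
g''(c)\,(c'-c\,e\cdot e')^2+k(c)\left(|e'|^2-(e\cdot e')^2\right).
\]
This is positive unless $(e',c')$ is proportional to $(e,c)$, and that direction lies in the kernel of the Hessian of any function homogeneous of degree one. Adding $\varepsilon\chi$ changes $M$ only on a fixed compact set of normalized cuts, and by $O(\varepsilon)$ in the $C^2$ norm. For small $|\varepsilon|$ the density therefore stays positive, and the Hessian of $N$ stays positive semidefinite. Hence $N$ is subadditive on pairs of cuts with independent gradients, and RC follows by continuity.
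\end{proof}

\begin{proof}[Proof of Theorem \ref{sph}]
\emph{Part (i).} Here $M(e,c)=F(c/|e|)$, so at a normalized cut $M'\psi=f(c)\,\psi(ce)$. Equation \eqref{eq:stat} is therefore equivalent to
\begin{equation}\label{eq:sph}
\frac1d=\frac1{a_l}+\lambda=\frac1{a_r}+h,\qquad\frac xd=\frac{t_l}{a_l}+\lambda ce,\qquad\frac yd=\frac{t_r}{a_r}+hce.
\end{equation}
A stationary profile thus satisfies \eqref{eq:plat}, with $\lambda d<1$ and $hd<1$. Conversely, suppose these conditions hold. Applying $\phi$ to \eqref{eq:plat} gives $a_l=d/(1-\lambda d)>0$ and $a_r=d/(1-hd)>0$, so the profile is stationary.

An equilibrium is stationary, and has $|c|\leq c^*$ by Proposition \ref{sphfloor} applied to both candidates. A stationary profile with $|c|\leq c^*$ is an equilibrium, by Claim \ref{clsph}(c) and Proposition \ref{suff}.

\emph{Part (ii).} By the same two results, the cut of an equilibrium is the only maximizer of $\Phi$. Lemma \ref{stat} gives uniqueness. It also shows that any maximizer is the cut of a stationary profile, which is an equilibrium if $|c|\leq c^*$. In the remaining arguments we may assume that $c\leq0$, since exchanging the candidates changes the sign of $c$.

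Let $t_l\cdot t_r\leq0$, and take a stationary profile. The platforms have the same component orthogonal to $e$. By \eqref{eq:plat}, the corresponding components of $t_l$ and $t_r$ are positive multiples of this one. Hence
\[
(c-a_l)(c+a_r)=(e\cdot t_l)(e\cdot t_r)\leq0,
\]
and so $a_r\geq|c|$. By \eqref{eq:sph} and Claim \ref{clsph}(b), $|c|\lambda\leq|c|h+|c|/a_r<2$. By Claim \ref{clsph}(a), $|c|\leq c^*$.

Now let $t_l$ and $t_r$ lie on the same ray, beyond distance $c^*$, and suppose there is an equilibrium. By \eqref{eq:sph},
\[
\frac{t_r}{a_r}-\frac{t_l}{a_l}=(2+c\lambda-ch)\,e,
\]
and the coefficient is positive because $-c^*\leq c\leq0$. So $e$ is parallel to the ray. Since $c$ lies between $e\cdot t_l$ and $e\cdot t_r$, we get $|c|>c^*$, a contradiction.

\emph{Part (iii).} By (ii), $c^*$ is finite. Also $t_l\neq0$. Let $E$ be a two-dimensional subspace containing $t_l$ and $t_r$, and let $\nu\perp E$ be a unit vector. Let $\mathcal D$ be the set of points $(b,c)$ with $b\cdot t_l\leq c\leq0$ on the boundary of the cylinder
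\[
\{(b,c)\in E\times\R:\ |b|\leq1,\ |c|\leq c^*\}.
\]
Radial projection maps $\mathcal D$ onto a spherical lune. So $\mathcal D$ is a topological disk, bounded by the arcs $c=b\cdot t_l$ and $c=0$. With $\lambda$ and $h$ as in Claim \ref{clsph}, on $\mathcal D$ we have $h\leq\lambda$ and
\begin{equation}\label{eq:slack}
(2+c\lambda)(1-|b|^2)=0.
\end{equation}
Define the following continuous functions on $\mathcal D$:
\begin{gather*}
a=c-b\cdot t_l,\qquad d=\frac{a}{1+\lambda a},\qquad\kappa=h|c|(1-|b|^2),\qquad a'=\frac{d}{1+\kappa-hd},\\
y=(1-\lambda d)\,t_l+d(2+c\lambda)\,b,\qquad\tau=y+ha'(y-cb).
\end{gather*}
They are well defined because $hd\leq\lambda d<1$. Using \eqref{eq:slack}, we get $b\cdot y=c+d$ and $b\cdot\tau=c+a'$.

On the first boundary arc, $d=0$ and $\tau=t_l$. On the second, $\lambda=h$ and $b$ runs over the half-circle $|b|=1$, $b\cdot t_l\leq0$. There $\tau=t_l-2(b\cdot t_l)b$, which travels once around the circle of radius $|t_l|$ in $E$. Since the winding number is nonzero, $\tau(\mathcal D)$ contains the closed disk bounded by this circle. Fix $(b,c)$ with $\tau=t_r$. As $t_r\neq t_l$, we have $d>0$. Put $q=F(-c)$ and
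\[
e_\pm=b\pm\sqrt{1-|b|^2}\,\nu,\qquad x_\pm=y-2d\,e_\pm,\qquad t_\pm=\frac{y-hd\,ce_\pm}{1-hd}.
\]
The profile $(x_\pm,y)$ has cut $(e_\pm,c)$. By \eqref{eq:slack}, $x_\pm=(1-\lambda d)t_l+\lambda d\,ce_\pm$. By part (i), $(x_\pm,y)$ is therefore an equilibrium for the ideal policies $(t_l,t_\pm)$. If $|b|=1$, then $t_\pm=t_r$, contrary to the hypothesis that there is no pure equilibrium. So $|b|<1$ and $c=-c^*$. Both $x_+$ and $x_-$ are best responses of $l$ to $y$, and each wins with probability $p^*$.

It remains to show that $y$ is a best response of $r$ to their equal mixture. Consider the deviation $y+v$, and let $Q_\pm=P(y+v,x_\pm)$. Let $\Gamma$ be the ratio of $|x_\pm-t_r|^2-|y+v-t_r|^2$ to its value $4da'$ at $v=0$. This ratio is the same for both signs. Let $\Gamma_\pm$ be the analogous ratio with $t_\pm$ in place of $t_r$, for which the value at $v=0$ is $4d^2/(1-hd)$. Expanding the squares,
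\begin{align*}
\Gamma&=1+\frac{h\,v\cdot(y-cb)}{2d}-\frac{(1+\kappa-hd)|v|^2}{4d^2},\\
\Gamma_\pm&=1+\frac{h\,v\cdot(y-ce_\pm)}{2d}-\frac{(1-hd)|v|^2}{4d^2}=\Gamma+\zeta\pm\omega,
\end{align*}
where
\[
\zeta=\frac{\kappa|v|^2}{4d^2},\qquad\omega=\frac{h|c|\sqrt{1-|b|^2}\;v\cdot\nu}{2d}.
\]
By Claim \ref{clsph}(b), $\omega^2\leq h|c|\zeta\leq q\zeta$. Since $y$ is a best response to $x_\pm$ for the ideal policy $t_\pm$, we have $Q_\pm\Gamma_\pm\leq q$.

We must show that $\frac12(Q_++Q_-)\Gamma\leq q$. This is clear if $\Gamma\leq q$. If $\Gamma>q$, then $\omega^2\leq(\Gamma+\zeta)\zeta$, and so $\Gamma_+\Gamma_-\geq\Gamma(\Gamma+\zeta)>0$. Both $\Gamma_+$ and $\Gamma_-$ are then positive, because their sum is. Hence
\[
\frac{Q_++Q_-}{2}\leq\frac q2\left(\frac1{\Gamma_+}+\frac1{\Gamma_-}\right)=\frac{q\,(\Gamma+\zeta)}{\Gamma_+\Gamma_-}\leq\frac q\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rev}]
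Fix $c\in(-c^*,0)$, with the associated $p<q$ and $\lambda>h>0$. Fix orthonormal vectors $e$ and $\nu$, and $T>0$ with $h(\lambda-h)T^2>4p$. For small $d>0$, put
\[
a_l=\frac{d}{1-\lambda d},\qquad a_r=\frac{d}{1-hd},\qquad s=(1-hd)\sqrt{T^2+c^2-(c+a_r)^2}.
\]
By Theorem \ref{sph}, the profile $x=(c-d)e+s\nu$, $y=(c+d)e+s\nu$ is the unique equilibrium for the ideal policies
\[
t_l=(c-a_l)e+\frac{s}{1-\lambda d}\,\nu,\qquad t_r=(c+a_r)e+\frac{s}{1-hd}\,\nu.
\]
As $d\to0$, we have $t_l-t_r=dA+o(d)$ and $\pi-t_r=dB+o(d)$, where
\[
A=-2e+(\lambda-h)T\nu,\qquad B=-2pe-hT\nu,\qquad A\cdot B=4p-h(\lambda-h)T^2<0.
\]

By the choice of $s$, $|t_r|^2=T^2+c^2$ for all $d$. Apply to each game a rotation that takes $t_r$ to $ce+T\nu$ and tends to the identity as $d\to0$. We obtain games with a common $t_r$ in which
\[
t_l(d)=t_r+dA+o(d),\qquad\pi(d)=t_r+dB+o(d).
\]
If each candidate enacts her ideal policy, expected policy is instead
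\[
\pi^0(d)=t_r+P(t_l(d),t_r)\,(t_l(d)-t_r)=t_r+p_0\,dA+o(d),
\]
where $p_0=F(-t_r\cdot A/|A|)>0$. Let $\Delta=t_l(2d)-t_l(d)$. For small $d$,
\[
\Delta\cdot\left(\pi(2d)-\pi(d)\right)<0<\Delta\cdot\left(\pi^0(2d)-\pi^0(d)\right).
\]
A final rotation makes $\Delta$ point along the first coordinate axis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
The first statement is Theorem \ref{floor}, applied to both candidates. The rest follows from Theorem \ref{sph}(i). Under \eqref{eq:test}, the equations \eqref{eq:plat} have a unique solution $(t_l,t_r)$. These two points lie on opposite sides of the cut, so they are distinct.
\end{proof}

\end{document}
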